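# Online Scaling with Euler Feedback: Superlinear Convergence without a Hessian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu, Gao, Ye and Udell bound the suboptimality of their method OSGM-Best in terms of an arbitrary benchmark stepsize and momentum. We show that no benchmark makes this bound better than that of gradient descent, and we introduce a feedback, based on Euler's identity, that removes this ceiling. Under the same hypotheses and at the same $O(n^2)$ iteration cost, the new guarantee dominates theirs. It yields superlinear convergence even when no Hessian exists at the solution. A matrix version dispenses with smoothness and strong convexity: one deterministic first-order method reaches accuracy $\varepsilon$ in $O_f(\log\log(1/\varepsilon))$ oracle calls on every subanalytic convex function that attains its minimum.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex with attained minimum $f^\star$, and write $\operatorname{gap}(x)=f(x)-f^\star$. For $L$-smooth $f$, the method OSGM-Best [3] proposes the heavy-ball step
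$$x^k-P_k\nabla f(x^k)+\beta_k(x^k-x^{k-1})$$
and learns $(P_k,\beta_k)$ online from a feedback function $h_z$ attached to the state $z=(x,x^-)$. Its main guarantee [3, Theorem 2.3] is
$$\operatorname{gap}(x^{K+1})\le\frac{\operatorname{gap}(x^1)}{1+KVS}\quad\text{(convex)},\qquad \operatorname{gap}(x^{K+1})\le \operatorname{gap}(x^1)(1-\mu S)^K\quad(\mu\text{-strongly convex}).\tag{1}$$
Here $V=\min\{\frac{\operatorname{gap}(x^1)}{4\Delta^2},\frac L2\}$, and $\Delta$ is the largest distance from the initial sublevel set to the solution set. For any benchmark $(\hat P,\hat\beta)$,
$$S=\max\Big\{\tfrac1K\textstyle\sum_{k=1}^K-h_{z^k}(\hat P,\hat\beta)-\tfrac{L}{4K}\|(P_1-\hat P,\beta_1-\hat\beta)\|^2,\ 0\Big\}.$$

A benchmark bound is valuable when a good benchmark exists. For online scaling without momentum, the benchmark $\nabla^2f(x^\star)^{-1}$ gives superlinear convergence under strong convexity and a Lipschitz Hessian [7]. Recent global superlinear rates for quasi-Newton methods use the same assumptions [12, 15], including the doubly exponential rate of [12]. Cutting-plane methods need neither assumption, but their guarantees are linear [11, 21].

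This paper uses a benchmark that survives when the Hessian is singular or absent. If $\operatorname{gap}(x^\star+t^{B}z)=t\operatorname{gap}(x^\star+z)$ for a symmetric matrix $B$ and all $t>0$, then Euler's identity reads
$$f(x)=f^\star+\langle \nabla f(x),\,Bx-Bx^\star\rangle .\tag{2}$$
Each oracle call therefore gives a linear *equation* in the unknowns $(B,Bx^\star,f^\star)$. We show that (2) holds approximately in great generality, and that an online learner can exploit it.

### 1.1 Contributions

**A stronger global theorem.** Theorem 2.1 has the hypotheses of (1) and dominates (1) for every benchmark. It adds a benchmark bound whose contraction factor can tend to zero. Superlinear convergence follows whenever $f$ has positive one-sided second derivatives at $x^\star$ (Theorem 2.2). For every smooth convex function, this covers almost every linear perturbation that has a minimizer. By comparison, classical quasi-Newton theory asks for strict differentiability of $\nabla f$ at $x^\star$ [9].

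**Doubly exponential convergence without nondegeneracy.** Theorem 3.2 replaces the $O(1/K)$ rate in (1) by $2^{-2^{cK}}$ for every subanalytic convex function, smooth or not. It assumes no growth condition, uniqueness, strict complementarity, or knowledge of $f^\star$.

Superlinear black-box nonsmooth minimization is a long-standing goal [13]. The $\mathcal{VU}$-algorithm surveyed there is superlinear in serious steps, with no uniform bound on the oracle calls between them. SuperPolyak [2] needs sharp growth and $f^\star$. The method of [4] is nearly linear on generic semialgebraic problems. To our knowledge, no earlier method is superlinear in oracle calls on the whole subanalytic class.

### 1.2 Notations

Norms are Euclidean, $\|x\|_H^2=\langle x,Hx\rangle$, $\kappa=L/\mu$, and $t^B=\exp(B\log t)$. An oracle call returns $f(x)$ and an arbitrary $g\in\partial f(x)$. Arithmetic is exact. Given a minimizer $x^\star$, the *Euler defect* is
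$$E_{x,g}(B)=\operatorname{gap}(x)-\langle g,B(x-x^\star)\rangle .$$
*Definable* means globally subanalytic [5]. We call $f$ *subanalytic* if its restriction to every closed ball is definable. This includes semialgebraic and real-analytic functions, together with their sums and finite maxima. Examples are the Lasso, hinge losses, $\ell_1$-regularized logistic regression, and maximum eigenvalue functions.

**Structure of the paper.** Section 2 treats the setting of (1). Section 3 treats general convex functions. Section 4 lists open problems. Proofs are in the appendix.

## 2 Euler feedback for smooth convex optimization

### 2.1 Limitations of heavy-ball feedback

With the parameters of [3, Theorem 2.3] and $x^+=x-P\nabla f(x)+\beta(x-x^-)$, the feedback in (1) is
$$h_z(P,\beta)=\frac{f(x^+)+\frac{3L}2\|x^+-x\|^2-f(x)-\frac{3L}2\|x-x^-\|^2}{\|\nabla f(x)\|^2+8L^2\|x-x^-\|^2}.$$

**Lemma 2.1 (Ceiling).** *For convex $f$, every state and benchmark satisfy $-h_z(\hat P,\hat\beta)\le\frac3{16L}$. Hence $S\le\frac3{16L}$.*

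So (1) never certifies a factor below $1-\frac{3}{16\kappa}$, even on a quadratic. On the other hand, any superlinear improvement must depend on the instance, as a resisting oracle in the style of [16] shows.

**Lemma 2.2 (Regularity is necessary).** *There is $c>0$ with the following property. For every deterministic first-order method, some $\frac32$-smooth, $\frac12$-strongly convex function on $\mathbb R$ has gap at least $c^k$ at the $k$-th query, for all $k$.*

### 2.2 Euler's identity and feedback design

Identity (2) holds approximately whenever $f$ has a nondegenerate scaling limit. The next lemma does not assume smoothness.

**Lemma 2.3 (Approximate Euler identity).** *Let $f$ be convex and $\frac12I\preceq\hat B\preceq I$. Suppose that for each $z\ne0$,*
$$F_t(z)=\operatorname{gap}(x^\star+t^{\hat B}z)/t$$
*has a finite positive limit as $t\downarrow0$. Then $\operatorname{gap}(x)\ge c\|x-x^\star\|^2$ near $x^\star$ for some $c>0$. Moreover, $E_{x,g}(\hat B)=o(\operatorname{gap}(x))$ as $x\to x^\star$, uniformly over $g\in\partial f(x)$.*

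For smooth $f$ we take $\hat B=\frac12I$. We eliminate $f^\star$ by subtracting (2) at two points. For $y$ with $g=\nabla f(y)\neq0$, put
$$\tilde y=y-\tfrac1Lg,\qquad \tilde g=\nabla f(\tilde y),\qquad \nu(y)=f(y)-f(\tilde y)-\tfrac1{2L}\langle g,\tilde g\rangle,\qquad a(y)=\frac{g-\tilde g}{2\nu(y)}.$$
The *Euler feedback* of a candidate solution $u$ is the convex quadratic
$$\ell_y(u)=\big(1+\langle a(y),u-y\rangle\big)^2 .$$

**Lemma 2.4 (Properties of Euler feedback).** *If $f$ is convex and $L$-smooth, then $\nu(y)\ge\frac{3}{8L}\|g\|^2$, $\|a(y)\|\le L/\|g\|$, and*
$$\ell_y(x^\star)=\big[E_{y,g}(\tfrac12I)-E_{\tilde y,\tilde g}(\tfrac12I)\big]^2/\nu(y)^2 .$$

Scalar forms of (2) have been used before. Jacobson and Oksman [10] fit one to minimize exactly homogeneous functions in finitely many steps. Shor's space dilation method [20] exploits an approximate one when $f^\star$ is known.

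### 2.3 Algorithm design of OSGM-E

The scheduler runs recursive least squares on the feedback. The landscape action is monotone with lookahead, as in [3, 7]. Iterations are grouped into consecutive epochs, each with a parameter $\lambda>0$.

> **Algorithm 1 (OSGM-E).** Input: $x^1$ and $L$. For $k=1,2,\dots$:
> 1. If an epoch starts at $k$, set $y^k=x^k$ and $H_k=\lambda I$.
> 2. Set $a_k=a(y^k)$, $H_{k+1}=H_k+a_ka_k^\top$, and $y^{k+1}=y^k-H_{k+1}^{-1}a_k$.
> 3. Choose $x^{k+1}$ with $f(x^{k+1})\le\min\{f(\tilde y^k),\,f(x^k-\frac1L\nabla f(x^k))\}$.
>
> Stop at any point with zero gradient.

An iteration takes three oracle calls and, by the Sherman–Morrison formula, $O(n^2)$ operations.

**Theorem 2.1 (Global convergence).** *Let $f$ be convex and $L$-smooth.*

*(a) For all $K$,*
$$\operatorname{gap}(x^{K+1})\le\frac{\operatorname{gap}(x^1)}{1+K\frac{\operatorname{gap}(x^1)}{2L\Delta^2}}\quad\text{(convex)},\qquad \operatorname{gap}(x^{K+1})\le \operatorname{gap}(x^1)(1-\tfrac1\kappa)^K\quad(\mu\text{-strongly convex}).$$
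*These bounds are at most those in (1), for every benchmark and every sequence of states.*

*(b) Consider the first $N$ iterations of an epoch starting at $T$. For any benchmark $\hat x\in\mathbb R^n$, put*
$$\rho=\frac1N\sum_{k=T}^{T+N-1}\ell_{y^k}(\hat x)+\frac\lambda N\|x^T-\hat x\|^2,\qquad \Gamma=\|\nabla f(x^T)\|^2+\frac{NL^2}{n\lambda}.$$
*Then $\min_{T\le k<T+N}\|\nabla f(y^k)\|^2\le\Gamma\rho^{N/n}$, and*
$$\operatorname{gap}(x^{T+N})\le\Delta\sqrt\Gamma\,\rho^{N/(2n)}\quad\text{(convex)},\qquad \operatorname{gap}(x^{T+N})\le\tfrac{\Gamma}{2\mu}\,\rho^{N/n}\quad(\mu\text{-strongly convex}).$$

Part (a) is the classical gradient descent estimate combined with Lemma 2.1. The gain is in part (b), where $\rho$ has no positive floor. We apply it under the condition

**(S)** $\ \lim_{s\downarrow0}\operatorname{gap}(x^\star+sz)/s^2$ exists and is positive for every $z\ne0$.

The limit need not be a quadratic form in $z$.

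**Lemma 2.5 (Scope of (S)).** *Let $f$ be convex and $L$-smooth.*

1. *If $f$ is strongly convex, then (S) holds when $f$ is subanalytic, and also when $\nabla f$ is directionally differentiable at $x^\star$.*
2. *For almost every $v$, the function $f-\langle v,\cdot\rangle$ either has no minimizer or satisfies (S).*

**Theorem 2.2 (Superlinear convergence).** *Let $f$ be convex and $L$-smooth, and assume (S).*

1. *With epochs starting at $T=1,2,4,\dots$ and $\lambda=L^2/\|\nabla f(x^T)\|^2$, we have $\operatorname{gap}(x^K)^{1/K}\to0$.*
2. *Suppose also that $\nabla f(x^\star+h)=D(h)+O(\|h\|^2)$ for a positively homogeneous map $D$. With epochs of length $3n$ and $\lambda=1/\|\nabla f(x^T)\|$, we have $\operatorname{gap}(x^{T+3n})=O(\operatorname{gap}(x^T)^2)$.*

Part 2 covers every strongly convex function with piecewise affine gradient. One example is the regularized squared-hinge SVM, which can fail to have a Hessian at its solution.

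## 3 Euler feedback for general convex optimization

Without smoothness and strong convexity, different directions scale differently. For $x_1^2+|x_2-x_1^2|$, identity (2) holds with $B=\operatorname{Diag}(\frac12,1)$ and with no scalar $B$. The matrix $B$ must now be learned.

**Structure of the section.** Section 3.1 gives a local method that competes with any benchmark matrix. Section 3.2 shows that a good benchmark exists after a generic linear perturbation, or *tilt*. Section 3.3 drives the tilt to zero.

### 3.1 Matrix feedback design and analysis

The learner keeps all models $w=(B,b,\theta)$ that agree with the observed equations, where $\theta$ estimates $f^\star$. It queries the minimizer predicted by the most optimistic model. The model space has dimension $m=(n+1)(n+2)/2$.

> **Algorithm 2 (Local method).** Input: $f$, $\bar x$, $r$, $\delta$, $N$. Query $\bar g\in\partial f(\bar x)$ and set
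> $$\mathcal W_1=\{(B,b,\theta):\ \tfrac12I\preceq B\preceq I,\ \|b\|\le r,\ f(\bar x)-r\|\bar g\|\le\theta\le f(\bar x)\}.$$
> For $j=1,\dots,N$:
> 1. Let $w_j=(B_j,b_j,\theta_j)$ minimize $\theta$ over $\mathcal W_j$. Report failure if $\mathcal W_j$ is empty.
> 2. Query $y^j=\bar x+B_j^{-1}b_j$, obtain $g^j\in\partial f(y^j)$, and set $d_j=f(y^j)-\theta_j$.
> 3. Set $\mathcal W_{j+1}=\{w\in\mathcal W_j:\ |f(y^j)-\theta-\langle g^j,B(y^j-\bar x)-b\rangle|\le\delta d_j\}$.
>
> Return the $y^j$ with the smallest value.

**Theorem 3.1 (Benchmark guarantee).** *Let $f$ be convex, with subgradients bounded by $G>0$ on the ball of radius $2r$ about $\bar x$. Let $\|\bar x-x^\star\|\le r$ and $0<\delta\le\frac1{48m}$. Suppose some benchmark $\frac12I\preceq\hat B\preceq I$ satisfies $|E_{y^j,g^j}(\hat B)|\le\delta\operatorname{gap}(y^j)$ at the queried points. Then Algorithm 2 does not fail, and*
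$$\min_{j\le N}\operatorname{gap}(y^j)\le3\sqrt n\,Gr\,\delta^{\frac N{2m}-1}.$$

The proof adapts the determinant argument for optimistic linear learning [19].

### 3.2 Benchmarks along a path of tilted problems

Let $f$ be convex and subanalytic. Let $R$ be an integer at least as large as the norm of some minimizer, and set
$$f_v(x)=f(x)+\max\{\|x\|-R,0\}-\langle v,x\rangle .$$
Then $f_0\ge f$ and $\min f_0=f^\star$. We write $\operatorname{gap}^v$ and $E^v$ for the gap and Euler defect of $f_v$.

**Lemma 3.1 (Generic benchmark).** *There is a definable, open, dense subset $\Omega$ of $\{\|v\|<\frac12\}$ with the following property. For $v\in\Omega$, the function $f_v$ has a unique minimizer $x(v)$ and satisfies the hypothesis of Lemma 2.3 with a matrix $\hat B(v)$. Both $x(v)$ and $\hat B(v)$ are bounded and definable in $v$.*

The underlying splitting into smooth and sharp directions is the $\mathcal{VU}$-decomposition [13], and its genericity is known for semialgebraic functions [6]. We give a direct proof of the form we need. As $v\to0$ the constants can deteriorate, but only polynomially.

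**Lemma 3.2 (Uniformity along a path).** *There are $u\in\mathbb Q^n$ and positive integers $p,q$ with the following properties. For all small $s>0$, the tilt $v=s^pu$ lies in $\Omega$, and $X(s)=x(s^pu)$ extends analytically across $s=0$. Moreover, if $\|x-X(s)\|\le s^q$ and $g\in\partial f_v(x)$, then*
$$\operatorname{gap}^v(x)\ge\|x-X(s)\|^3,\qquad |E^v_{x,g}(\hat B(v))|\le\|x-X(s)\|^{1/q}\operatorname{gap}^v(x).\tag{3}$$

### 3.3 Algorithm design and analysis

We follow $X(s)$ while squaring $s$ at each stage. Polynomial extrapolation predicts the next points and Algorithm 2 corrects them. Extrapolating a fractional power series is the endgame idea of numerical homotopy methods [14].

By *the subgradient method* we mean normalized steps of length $k^{-1/2}$ from $x^1$. Its best value converges to the minimum, uniformly over the oracle's choice of subgradients [17, Theorem 3.2.2].

> **Procedure Path$(R,u,p,M,s_0,N_0)$.** Write $\varphi_s=f_{s^pu}$.
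>
> For $l=1,\dots,M$, let $z_{0,l}$ be the best of $N_0$ subgradient iterates on $\varphi_{ls_0}$.
>
> For $i=0,1,\dots$:
> 1. Let $Q_i$ be the polynomial curve of degree less than $M$ with $Q_i(ls_i)=z_{i,l}$ for all $l$. Set $s_{i+1}=s_i^2$.
> 2. For each $l$, obtain $z_{i+1,l}$ by running Algorithm 2 on $\varphi_{ls_{i+1}}$ with
> $$\bar x=Q_i(ls_{i+1}),\qquad r=s_{i+1}^{M/3},\qquad\delta=s_{i+1},\qquad N=2m(3M+1).$$

Suitable parameters are unknown, so we try candidates in turn until one is never refuted. This is identification by enumeration [8].

> **Algorithm 3 (OSGM-Path).** Enumerate all tuples with $R,p,M,N_0$ positive integers, $u\in\mathbb Q^n$, and $s_0\in\mathbb Q\cap(0,\frac14]$. At iteration $k$:
> 1. Advance Path for the current tuple by one oracle call.
> 2. Advance a separate run of the subgradient method on $f$ by one step. If a smoothness constant $L$ is supplied, also query $x^k-\frac1L\nabla f(x^k)$.
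> 3. Let $x^{k+1}$ be the queried point with the smallest value of $f$ so far.
> 4. Move to the next tuple if Algorithm 2 has failed, or if $f(x^{k+1})<f(z_{i,1})-\sqrt{s_i}$ for some $z_{i,1}$ computed with the current tuple.

**Theorem 3.2 (Convergence).** *Let $f:\mathbb R^n\to\mathbb R$ be convex and subanalytic, and suppose it attains its minimum. For every run of Algorithm 3 there are $c>0$ and $K_0$ such that*
$$\operatorname{gap}(x^{K+1})\le2^{-2^{cK}}\qquad\text{for all }K\ge K_0 .$$
*If $L$ is supplied, the bounds of Theorem 2.1(a) also hold for every $L$-smooth convex $f$, subanalytic or not.*

*Remark.* This theorem counts oracle calls, at most three per iteration. Each step of Algorithm 2 solves a semidefinite program in $m$ variables. The constants $c$ and $K_0$ depend on the instance and are not explicit. We make no claim that Algorithm 3 is fast in practice.

## 4 Future directions and open problems

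The enumeration in Algorithm 3 hides the length of the initial phase.

**Question 1.** For semialgebraic $f$, can a rate of this type be proved with constants explicit in the dimension and the degree?

Algorithm 1 is cheap because its matrix $\hat B=\frac12I$ is known in advance.

**Question 2.** Can the guarantee of Theorem 3.1 be obtained using only rank-one updates?

## 5 Conclusions

The heavy-ball benchmark bound cannot certify more than gradient descent. Euler feedback keeps that guarantee and adds superlinear convergence without a Hessian. Learning the scaling matrix along a path of tilted problems gives a doubly exponential rate on every subanalytic convex function with a minimizer.

# Appendix

Below, $c$ and $C$ denote positive constants that may change from line to line.

## A Proof of results in Section 2

### A.1 Proof of Lemma 2.1

By convexity and completing the square,
$$f(x^+)+\tfrac{3L}2\|x^+-x\|^2\ge f(x)-\tfrac1{6L}\|\nabla f(x)\|^2.$$
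Hence
$$-h_z\le\frac{\frac1{6L}\|\nabla f(x)\|^2+\frac{3L}2\|x-x^-\|^2}{\|\nabla f(x)\|^2+8L^2\|x-x^-\|^2}\le\max\Big\{\frac1{6L},\frac3{16L}\Big\}=\frac3{16L}.\qquad∎$$

### A.2 Proof of Lemma 2.2

Fix a $C^\infty$ function $\chi$ supported in $[-1,1]$ with $\chi(s)=s$ on $[-\frac12,\frac12]$. Fix $\eta\in(0,\frac14]$ with $\eta|\chi''|\le\frac12$. Start from $f_1(x)=x^2/2$, $c_1=0$ and $r_1=1$.

We maintain that $f_k-\frac12(\cdot-c_k)^2$ is constant on $I_k=[c_k-r_k,c_k+r_k]$. Given the $k$-th query $x_k$, pick $\sigma=\pm1$ with $\sigma(x_k-c_k)\le0$, and set
$$f_{k+1}=f_k-\sigma\eta r_k^2\,\chi\Big(\frac{\cdot-c_k}{r_k}\Big),\qquad c_{k+1}=c_k+\sigma\eta r_k,\qquad r_{k+1}=\frac{\eta r_k}2 .$$
Answer the query with $f_{k+1}$. The interval $I_{k+1}$ lies in the middle half of $I_k$, so the invariant persists. Its distance from $x_k$ is at least $r_{k+1}$, so later modifications do not change the answer.

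The modifications of the second derivative have disjoint supports, so $\frac12\le f_k''\le\frac32$. The $f_k$ converge in $C^1$ to a function in the required class, whose minimizer lies in every $I_k$. Therefore $\operatorname{gap}(x_k)\ge r_{k+1}^2/4\ge(\eta^2/16)^k$. ∎

### A.3 Proof of Lemma 2.3

Let $F$ be the limit. Pointwise convergence of finite convex functions is uniform on compact sets [18, Chapter 7], so
$$\epsilon_t:=t+\max_{\|z\|\le2}|F_t(z)-F(z)|\to0.$$
From $F_t(s^{\hat B}z)=sF_{st}(z)$ we get $F(s^{\hat B}z)=sF(z)$.

For $0<\|x-x^\star\|<1$, choose $t\in(0,1)$ such that $z=t^{-\hat B}(x-x^\star)$ is a unit vector. Then $t\le\|x-x^\star\|\le\sqrt t$. Since $F$ is continuous and positive on the unit sphere, $F_t(z)\ge c$ for small $t$. This gives
$$\operatorname{gap}(x)=tF_t(z)\ge ct\ge c\|x-x^\star\|^2.$$

For $g\in\partial f(x)$, the vector $w=t^{\hat B}g/t$ lies in $\partial F_t(z)$. As $F_t\ge0$, we have $\|w\|\le\max_{\|z'\|\le2}F_t(z')\le C$. For $|h|\le\frac12$,
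$$\langle w,e^{h\hat B}z-z\rangle\le F_t(e^{h\hat B}z)-F_t(z)\le(e^h-1)F_t(z)+3\epsilon_t .$$
Expanding both exponentials gives $h[\langle w,\hat Bz\rangle-F_t(z)]\le Ch^2+3\epsilon_t$. Taking $h=\pm\sqrt{\epsilon_t}$ yields
$$|E_{x,g}(\hat B)|=t\,|F_t(z)-\langle w,\hat Bz\rangle|\le C\sqrt{\epsilon_t}\operatorname{gap}(x).\qquad∎$$

### A.4 Proof of Lemma 2.4

Smoothness and convexity give [17, Theorem 2.1.5]
$$f(y)-f(\tilde y)\ge\langle\tilde g,y-\tilde y\rangle+\tfrac1{2L}\|g-\tilde g\|^2=\tfrac1{2L}(\|g\|^2+\|\tilde g\|^2).$$
With $d=g-\tilde g$, it follows that
$$2L\nu(y)\ge\|g\|^2+\|d\|^2-\langle g,d\rangle\ge\max\{\tfrac34\|g\|^2,\ \|g\|\|d\|\}.$$
This proves both inequalities. Direct expansion gives
$$E_{y,g}(\tfrac12I)-E_{\tilde y,\tilde g}(\tfrac12I)=\nu(y)+\tfrac12\langle d,x^\star-y\rangle,$$
which proves the formula for $\ell_y(x^\star)$. ∎

### A.5 Proof of Theorem 2.1

**Part (a).** Step 3 gives $\operatorname{gap}(x^{k+1})\le\operatorname{gap}(x^k)-\frac1{2L}\|\nabla f(x^k)\|^2$.

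In the convex case $\operatorname{gap}(x^k)\le\Delta\|\nabla f(x^k)\|$, so $1/\operatorname{gap}$ grows by at least $1/(2L\Delta^2)$ per iteration. In the strongly convex case, use $\|\nabla f\|^2\ge2\mu\operatorname{gap}$.

For the comparison with (1), Lemma 2.1 gives $VS\le\frac{3\operatorname{gap}(x^1)}{64L\Delta^2}$ and $\mu S\le\frac3{16\kappa}$.

**Part (b).** Let $\sigma_k=\langle a_k,H_k^{-1}a_k\rangle$. Completing the square,
$$\|\hat x-y^k\|_{H_k}^2+\ell_{y^k}(\hat x)=\|\hat x-y^{k+1}\|^2_{H_{k+1}}+\frac1{1+\sigma_k}.$$
Summing gives the standard least-squares identity (see [1]). For $T\le k\le T+N$, with $y^k$ and $H_k$ taken before the next reset,
$$\|\hat x-y^k\|^2_{H_k}+\sum_{j=T}^{k-1}\frac1{1+\sigma_j}=\lambda\|\hat x-x^T\|^2+\sum_{j=T}^{k-1}\ell_{y^j}(\hat x).\tag{4}$$
So the mean of the $N$ numbers $1/(1+\sigma_j)$ is at most $\rho$.

Let $\gamma=\min_{T\le k<T+N}\|\nabla f(y^k)\|$. Two applications of the AM–GM inequality, together with Lemma 2.4, give
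$$\rho^{-N}\le\prod_j(1+\sigma_j)=\det(H_{T+N}/\lambda)\le\Big(1+\frac{NL^2}{n\lambda\gamma^2}\Big)^n .$$
Since $y^T=x^T$, we have $\gamma\le\|\nabla f(x^T)\|$. Hence $\gamma^2\le\Gamma\rho^{N/n}$.

Step 3 ensures $f(x^{T+N})\le f(y^k)$ for $T\le k<T+N$, which gives the strongly convex bound. For the convex bound it suffices to show that, for all $y$,
$$\min\{\operatorname{gap}(y),\operatorname{gap}(x^1)\}\le\Delta\|\nabla f(y)\|.$$
Let $x^\star$ be the minimizer nearest to $y$. Let $y'\in[x^\star,y]$ have gap equal to the left side. Then $x^\star$ is also nearest to $y'$, so $\|y'-x^\star\|\le\Delta$. By convexity, the slope of $f$ along the segment is at most $\|\nabla f(y)\|$. The inequality follows. ∎

### A.6 Proof of Lemma 2.5

**Part 1.** The quotient in (S) lies in $[\frac\mu2\|z\|^2,\frac L2\|z\|^2]$. If $f$ is subanalytic, it has a limit by fact (T3) of Appendix B. If $\nabla f$ has directional derivative $D(z)$, integration along the ray gives the limit $\frac12\langle D(z),z\rangle$.

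**Part 2.** Let $\psi$ be the convex conjugate of $f$. A minimizer exists only if $v\in\operatorname{dom}\psi$, and the boundary of this convex set is null. By the Alexandrov–Mignot theorem [18, Chapters 12–13], at almost every interior point $v$ there are $x^\star$ and a symmetric matrix $A$ with
$$\sup_{x\in\partial\psi(v+w)}\|x-x^\star-Aw\|=o(\|w\|).$$
Since $\psi$ is $\frac1L$-strongly convex, $A\succeq\frac1LI$.

Take $w=\nabla f(x)-v$, so that $x\in\partial\psi(v+w)$ and $\|w\|\le L\|x-x^\star\|$. We obtain $w=A^{-1}(x-x^\star)+o(\|x-x^\star\|)$. Thus (S) holds with limit $\frac12\langle z,A^{-1}z\rangle$. ∎

### A.7 Proof of Theorem 2.2

Lemma 2.3 applies with $\hat B=\frac12I$. Together with convexity it gives, near $x^\star$,
$$\operatorname{gap}(y)\ge c\|y-x^\star\|^2,\qquad\|\nabla f(y)\|\ge c\|y-x^\star\|,\qquad\|\nabla f(y)\|^2\ge c\operatorname{gap}(y).\tag{5}$$
So $x^\star$ is the only minimizer and sublevel sets are compact. By Theorem 2.1(a), $x^k\to x^\star$. By (5) and Step 3, $r_T:=\|x^T-x^\star\|$ then decays geometrically.

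Let $\omega(r)=\sup\{\ell_y(x^\star):0<\|y-x^\star\|\le r\}$. Since $\|\tilde y-x^\star\|\le2\|y-x^\star\|$, Lemmas 2.3 and 2.4 and (5) show that $\omega(r)\to0$ as $r\to0$. Also, (4) and $H_k\succeq\lambda I$ give
$$\|y^k-x^\star\|^2\le r_T^2+\frac1\lambda\sum_{j=T}^{k-1}\ell_{y^j}(x^\star).\tag{6}$$

**Part 1.** For large $T$ we have $1\le\lambda r_T^2\le C$ and $\omega(\sqrt T\,r_T)\le1$. Induction using (6) gives $\|y^k-x^\star\|^2\le Tr_T^2$ for $T\le k<2T$. With $\hat x=x^\star$ and $N=T$, we get
$$\rho\le\omega(\sqrt T\,r_T)+C/T\to0,$$
while $\Gamma$ stays bounded. Theorem 2.1(b) yields $\operatorname{gap}(x^{2T})^{1/T}\to0$. Monotonicity of the gap extends this to all $K$.

**Part 2.** For $y=x^\star+h$,
$$E_{y,\nabla f(y)}(\tfrac12I)=\int_0^1\langle\nabla f(x^\star+sh)-s\nabla f(x^\star+h),h\rangle\,ds=O(\|h\|^3).$$
Hence $\omega(r)=O(r^2)$. Since $\lambda\asymp1/r_T$, induction using (6) gives $\|y^k-x^\star\|^2\le2r_T^2$ throughout every late epoch.

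Thus $\rho=O(r_T)$ and $\Gamma=O(r_T)$. Theorem 2.1(b) with $N=3n$ gives $\min_k\|\nabla f(y^k)\|^2=O(r_T^4)$. By (5), $\operatorname{gap}(x^{T+3n})=O(r_T^4)=O(\operatorname{gap}(x^T)^2)$. ∎

## B Proof of results in Section 3

We use the following standard facts about globally subanalytic sets [5].

- **(T1)** Sets and maps described by first-order formulas in definable ones are definable.
- **(T2)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable set with empty interior is null and nowhere dense. A definable function on an open set is $C^3$ on a dense open subset.
- **(T3)** If $\phi$ is bounded and definable on $(0,\epsilon)$, then for some positive integer $p$, the function $s\mapsto\phi(s^p)$ extends analytically across $0$.
- **(T4)** If $W(s,r)$ is definable, there is a finite set $J\subset\mathbb Q$ such that, for each $s$, either $W(s,r)=0$ for all small $r>0$, or $W(s,r)\sim c(s)r^\alpha$ as $r\downarrow0$ with $c(s)\ne0$ and $\alpha\in J$.

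### B.1 Proof of Theorem 3.1

The model $w^\star=(\hat B,\hat B(x^\star-\bar x),f^\star)$ lies in $\mathcal W_1$. If $w^\star\in\mathcal W_j$, then $\theta_j\le f^\star$, so $d_j\ge\operatorname{gap}(y^j)$. The residual of $w^\star$ in Step 3 is $E_{y^j,g^j}(\hat B)$, so $w^\star\in\mathcal W_{j+1}$. Hence the method does not fail. It remains to bound $\varepsilon=\min_jd_j$, which we may assume positive.

Identify the model space with $\mathbb R^m$ using the Euclidean norm
$$\|w\|^2=\|B\|_F^2+\|b\|^2/r^2+\theta^2/(Gr)^2.$$
Then $\mathcal W_1$ has diameter at most $D=\sqrt{n+5}$. Define $\phi_j\in\mathbb R^m$ by
$$\langle\phi_j,w\rangle=\big[\theta+\langle g^j,B(y^j-\bar x)-b\rangle\big]/d_j .$$
Since $\|y^j-\bar x\|\le2r$, we have $\|\phi_j\|\le\sqrt6\,Gr/\varepsilon$.

Put $\xi_j=w_j-w^\star$. The residual of $w_j$ at its own query is exactly $d_j$, while $w_j$ and $w^\star$ both satisfy all earlier constraints. Therefore
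$$|\langle\phi_j,\xi_j\rangle|\ge1-\delta\ge\tfrac12,\qquad|\langle\phi_i,\xi_j\rangle|\le2\delta\quad(i<j).$$

Define
$$H_1=(2\delta/D)^2I,\qquad H_{j+1}=(1-\tfrac1m)H_j+\tfrac1m\phi_j\phi_j^\top.$$
Each $H_j$ is a convex combination of $H_1$ and the $\phi_i\phi_i^\top$ with $i<j$. So $\|\xi_j\|_{H_j}\le2\delta$, and Cauchy–Schwarz gives $\|\phi_j\|_{H_j^{-1}}\ge\frac1{4\delta}$. By the matrix determinant lemma,
$$\frac{\det H_{j+1}}{\det H_j}\ge\Big(1-\frac1m\Big)^{m-1}\frac{\|\phi_j\|^2_{H_j^{-1}}}{m}\ge\frac1{16em\delta^2}\ge\frac1\delta .$$
On the other hand, $H_{N+1}\preceq\max\{(2\delta/D)^2,\,6G^2r^2/\varepsilon^2\}I$. Consequently
$$\delta^{-N}\le\max\Big\{1,\frac{\sqrt6\,DGr}{2\delta\varepsilon}\Big\}^{2m}.$$
The left side exceeds one, so the maximum is its second entry. Rearranging and using $\sqrt6D/2\le3\sqrt n$ completes the proof. ∎

### B.2 Proof of Lemma 3.1

Since $f_0(x)\ge f^\star+\|x\|-R$, the minimizers of $f_v$ for $\|v\|<\frac12$ lie in a fixed ball. So the conjugate $\psi(v)=-\min f_v$ of $f_0$ is definable on $\{\|v\|<\frac12\}$.

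Let $\Omega$ be the set of points near which $\psi$ is $C^3$ with Hessian of constant rank. It is open and definable. It is dense by (T2) and lower semicontinuity of the rank. For $v\in\Omega$, the unique minimizer of $f_v$ is $x(v)=\nabla\psi(v)$.

Fix $v\in\Omega$ and put $A=\nabla^2\psi(v)$. Split vectors as $h=h_{\mathcal U}+h_{\mathcal V}$ along $\mathcal U=\operatorname{range}A$ and $\mathcal V=\ker A$. Let $\hat B(v)$ equal $\frac12I$ on $\mathcal U$ and $I$ on $\mathcal V$; this is definable in $v$. We claim that, for small $h$,
$$c\,(\|h_{\mathcal U}\|^2+\|h_{\mathcal V}\|)\le\operatorname{gap}^v(x(v)+h)\le C(\|h_{\mathcal U}\|^2+\|h_{\mathcal V}\|).\tag{7}$$

**Lower bound.** Near $v$, the convex set $\partial f_0(x(v))$ coincides with the fiber $\{\nabla\psi=x(v)\}$. By the constant rank theorem, this fiber is a manifold with tangent space $\mathcal V$ at $v$. Segments from $v$ give tangent vectors, so the convex set lies in $v+\mathcal V$. The manifold has the same dimension as $\mathcal V$, so it contains a neighborhood of $v$ in $v+\mathcal V$. The subgradient inequality now gives $\operatorname{gap}^v(x(v)+h)\ge c\|h_{\mathcal V}\|$.

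Next, Fenchel's inequality and Taylor's bound on $\psi$ give, for small $w$,
$$\operatorname{gap}^v(x(v)+h)\ge\langle w,h\rangle-[\psi(v+w)-\psi(v)-\langle x(v),w\rangle]\ge\langle w,h\rangle-C\|w\|^2 .$$
Taking $w=h/(2C)$ yields the lower bound $\|h\|^2/(4C)$. Averaging the two bounds proves the left side of (7).

**Upper bound.** Let $w\in\mathcal U$ solve $Aw=h_{\mathcal U}$, and put
$$x'=\nabla\psi(v+w)=x(v)+h_{\mathcal U}+O(\|h_{\mathcal U}\|^2).$$
Then $w\in\partial f_v(x')$, so $\operatorname{gap}^v(x')\le\langle w,x'-x(v)\rangle=O(\|h_{\mathcal U}\|^2)$. Local Lipschitz continuity of $f_v$ proves the right side of (7).

**Conclusion.** For $z\ne0$, the function
$$t\mapsto\operatorname{gap}^v\big(x(v)+\sqrt t\,z_{\mathcal U}+tz_{\mathcal V}\big)/t$$
is definable for small $t$. By (7) it lies between two positive constants. By (T3) it has a finite positive limit. ∎

### B.3 Proof of Lemma 3.2

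Let $Z=\{\|v\|<\frac12\}\setminus\Omega$, a definable null set. Let $Y$ be the set of $u$ such that $tu\in Z$ for all small $t>0$. Then $Y$ is definable and contained in the null set $\bigcup_{j\ge1}jZ$. By (T2) it is nowhere dense, so some $u\in\mathbb Q^n$ lies outside it.

By (T2) again, $tu\in\Omega$ for all small $t>0$. Applying (T3) to the coordinates of $x(tu)$ gives $p$.

With $v=s^pu$ and $0<r\le1$, define
$$W(s,r)=\sup\Big\{\min\Big(1,\frac{|E^v_{x,g}(\hat B(v))|}{\operatorname{gap}^v(x)}\Big):\ 0<\|x-X(s)\|\le r,\ g\in\partial f_v(x)\Big\}.$$
Subgradients of a convex function are determined locally, so $W$ is definable. By Lemmas 3.1 and 2.3, $W(s,r)\to0$ as $r\downarrow0$ for each $s$.

Thus every exponent that occurs in (T4) is positive. Choose a rational $\gamma>0$ smaller than all of them. For each $s$, the inequalities
$$\operatorname{gap}^v(x)\ge\|x-X(s)\|^3,\qquad|E^v_{x,g}(\hat B(v))|\le\|x-X(s)\|^\gamma\operatorname{gap}^v(x)$$
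then hold on some ball about $X(s)$. The first follows from the quadratic growth in Lemma 2.3.

Let $r_0(s)\in(0,1]$ be the supremum of the admissible radii, capped at one. It is positive and definable. By (T3), there is an integer $q\ge1/\gamma$ with $r_0(s)>s^q$ for all small $s$. This gives (3). ∎

### B.4 Proof of Theorem 3.2

**Some tuple is never discarded.** Take $R$ as in Section 3.2, take $u,p,q$ from Lemma 3.2, and let $M=3q+1$. Every smallness requirement below has the form $Cs_i^{\alpha}\le1$, with $\alpha>0$ and $C$ independent of $i$ and $s_0$. All of them therefore hold once $s_0$ is small enough.

We prove by induction that
$$\|z_{i,l}-X(ls_i)\|\le s_i^M\qquad(l=1,\dots,M).\tag{8}$$
For $i=0$ this holds when $N_0$ is large, because each $\varphi_{ls_0}$ is coercive and has a unique minimizer.

Assume (8) at stage $i$. Let $\mathcal T$ be the Taylor polynomial of $X$ at $0$ of degree $M-1$. Then $\|X-\mathcal T\|\le Cs_i^M$ on $[0,Ms_i]$. So the polynomial $Q_i-\mathcal T$ has norm at most $(C+1)s_i^M$ at the nodes $ls_i$.

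On $[0,s_i]$, the Lagrange basis for these nodes is bounded by a constant depending only on $M$. Since $Ms_{i+1}\le s_i$, we obtain
$$\|Q_i(ls_{i+1})-X(ls_{i+1})\|\le C's_i^M=C's_{i+1}^{M/2}\le s_{i+1}^{M/3}=r .$$

Every query of Algorithm 2 therefore lies within $3r$ of $X(ls_{i+1})$. Since $M>3q$,
$$3r\le s_{i+1}^q\le(ls_{i+1})^q.$$
So (3) applies and bounds the relative defect by $s_{i+1}=\delta\le\frac1{48m}$.

All queries lie in a fixed ball, so one constant $G$ serves for every stage. By Theorem 3.1, Algorithm 2 does not fail, and its output has tilted gap at most
$$3\sqrt n\,Gr\,s_{i+1}^{3M}\le s_{i+1}^{3M}.$$
The first inequality in (3) now gives (8) at stage $i+1$.

Comparing $X(s)$ with a minimizer of $f_0$ shows that $f_0(X(s))\le f^\star+Cs$. With (8) and local Lipschitz continuity,
$$f(z_{i,1})\le f_0(z_{i,1})\le f^\star+Cs_i\le f^\star+\sqrt{s_i}.$$
Step 4 of Algorithm 3 thus never discards this tuple.

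**The final tuple converges at the stated rate.** It follows that the algorithm eventually keeps one tuple forever, possibly an earlier one in the enumeration. The separate subgradient run gives $f(x^k)\to f^\star$. The final tuple passes Step 4 at every later iteration, so letting $k\to\infty$ gives, for every $i$,
$$f(z_{i,1})-f^\star\le\sqrt{s_i}\le2^{-2^i}.$$

After initialization, each stage of this tuple uses the same number $M[2m(3M+1)+1]$ of oracle calls. Hence there is $c>0$ such that, for all large $K$, some $z_{i,1}$ with $i\ge cK$ has been queried by iteration $K$. Since $f(x^{K+1})\le f(z_{i,1})$, the rate follows.

Finally, if $L$ is supplied, then $f(x^{k+1})\le f(x^k-\frac1L\nabla f(x^k))$. This is the only property used in the proof of Theorem 2.1(a). ∎
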